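# Strong convergence without viscosity in real Hilbert spaces: finitely many convex polynomial constraints versus one second-order cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal point algorithm converges only weakly in general, and it is usually modified to force strong convergence. We show that no modification is needed for solvable convex polynomial programs. More generally, let $g$ be the value function of a convex program with finitely many constraints, whose data satisfy a doubling condition, and suppose that $g$ is proper, lower semicontinuous and has a minimizer. Then the proximal point algorithm converges strongly, and it obeys a Cauchy estimate whose constant depends only on the number of constraints and the doubling constant. No compactness, symmetry, error bound or constraint qualification is assumed. For the same class we prove strong convergence of FISTA with the Chambolle–Dossal parameters. We also prove it for almost cyclic products of proximal, projected gradient and linearly regular quasi-nonexpansive steps, when the problems have a common solution and the parameters stay in compact subsets of their usual ranges. In the opposite direction, for every infinite-dimensional closed normal cone $\mathcal C$ in a Hilbert space, we construct a convex quadratic function on $\ell_2\times\mathcal C$ for which the proximal point, projected gradient and FISTA iterations, with step sizes in compact ranges, can fail to converge strongly. In particular, one second-order cone constraint suffices for failure.

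*Keywords:* Proximal point algorithm, Strong convergence, Convex polynomial program, Second-order cone, Variational inequality problem, Quasi-nonexpansive mappings.

*2020 MSC:* 47J25, 47H09, 90C25.

## 1. Introduction

Throughout, $H$ is a real Hilbert space. For a nonempty closed convex set $K\subset H$, we write $P_K$ for the metric projection, $d(\cdot,K)$ for the distance and $\iota_K$ for the indicator function. For a proper, convex and lower semicontinuous function $g:H\to(-\infty,+\infty]$, put
$$J^g_\lambda x=\operatorname{argmin}_{u\in H}\Big[g(u)+\frac1{2\lambda}\|u-x\|^2\Big].$$
The proximal point algorithm (PPA) of Martinet [18] and Rockafellar [23] is
$$x_{n+1}=J^g_{\lambda_n}x_n. \tag{1.1}$$
If $g$ has a minimizer and $\sum\lambda_n=\infty$, then $\{x_n\}$ converges weakly to a minimizer.

Given $A:K\to H$, let $VI(A,K)$ be the set of $u\in K$ with $\langle Au,v-u\rangle\ge0$ for all $v\in K$. The basic method for this problem is
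$$x_{n+1}=P_K(x_n-\theta_nAx_n). \tag{1.2}$$
To minimize $h+g$, where $h$ is convex and $\nabla h$ is $L$-Lipschitz, one also has the accelerated method FISTA [7, 10]:
$$y_0=x_0,\qquad x_{n+1}=J^g_\theta\big(y_n-\theta\nabla h(y_n)\big),\qquad y_n=x_n+\frac{n-1}{n+s}(x_n-x_{n-1})\quad(n\ge1), \tag{1.3}$$
where $s\ge2$, $\theta>0$ and $\theta L\le1$.

Rockafellar asked whether (1.1) converges strongly. Güler [13], using an example of Baillon [2], showed that it need not. Hundal [14] found a hyperplane and a cone for which alternating projections do not converge in norm. Further counterexamples of this kind are in [5], in [6] for Cesàro means, and in [11] for FISTA.

The usual response is to change the algorithm, for instance by adding Moudafi's viscosity term [19]. Recall that $A$ is *$\alpha$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$, and that $T$ is *quasi-nonexpansive* if $\|Tx-p\|\le\|x-p\|$ whenever $p\in Fix(T)$. For such an operator $A$, such mappings $T_n:K\to K$, a contraction $f$ of $K$, and a function $g$ with $\operatorname{dom}g\subset K$, Sow [26] studied the scheme
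$$\begin{cases}u_n=J^g_{\lambda_n}x_n,\\ z_n=P_K(I-\theta_nA)u_n,\\ y_n=\beta_nz_n+(1-\beta_n)T_nz_n,\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_ny_n.\end{cases} \tag{1.4}$$
He proved that it converges strongly to a point of
$$\Gamma=\operatorname{argmin}g\cap VI(A,K)\cap\bigcap_nFix(T_n),$$
assuming that $\Gamma\ne\emptyset$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, together with conditions on the remaining parameters and on $\{T_n\}$.

The counterexamples which motivate such modifications use functions or cones built for the purpose. On the other side, the unmodified methods are known to converge strongly under compactness, strong convexity, interior point or regularity conditions [3, 22], and under evenness or a weakened form of it [9, 21]. For inertial methods see [1], and [20] for the affine-quadratic case. Convex polynomial constraints in $\mathbb R^N$ are treated in [8] by error bounds whose exponents depend on $N$. Very simple problems escape all these criteria.

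**Example 1.1.** Let $B,M$ be compact injective operators on $\ell_2$, and let $M^*b\neq0$. Consider the minimization of $\|Bx\|^2$ subject to $\|Mx-b\|\le\|b\|$. The only solution is $0$. If $x\ne0$ is feasible, then no negative multiple of $x$ is feasible. Moreover, if $\{e_n\}$ is orthonormal and $\delta_n\downarrow0$ slowly enough, then $e_n+\delta_nM^*b$ is eventually feasible and is a minimizing sequence. It has no strongly convergent subsequence, so no error bound holds.

This raises two questions.

**Q1:** Is a modification needed for problems given by finitely many standard constraints?

**Q2:** Which standard constraints make it necessary?

We introduce the class of functions of *finite type*. It contains all convex polynomial programs with finitely many constraints, and it allows arbitrarily many auxiliary variables. Our main result, Theorem 3.1, is a Cauchy estimate for this class. For (1.1) it reads
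$$\|x_N-x_n\|^2\le C\big(\|x_n-p\|^2-\|x_N-p\|^2\big),\qquad n\le N,\quad p\in\operatorname{argmin}g. \tag{1.5}$$
For a polynomial program, $C$ depends only on the degree and the number of constraints. It does not depend on the coefficients, the step sizes or the dimension.

Theorem 3.1 requires neither descent nor exact Fejér monotonicity. It therefore also gives strong convergence, for data of finite type, of (1.3) with $s>2$ and of cyclic projections. The same holds for (1.4) with $\alpha_n=0$, provided that $A$ is a gradient, $\{\lambda_n\}$ is bounded and the $T_n$ are uniformly linearly regular.

Concerning Q2, Theorem 4.1 shows that no specially designed cone is needed. *Every* infinite-dimensional closed normal cone gives a counterexample with a quadratic objective, once free variables are added. Thus convex quadratically constrained programs and second-order cone programs lie on opposite sides of Rockafellar's question. To our knowledge, both results are new.

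Some ingredients have earlier origins. Bounds on the displacement of an orbit by its squared steps were studied for linear projections by Sakai [24] and by Kirchheim, Kopecká and Müller [15]. Lemma 2.6 is an approximate nonlinear version of Yannakakis' factorization of slack matrices [27]. Our doubling condition is related to the quasiuniform convexity of Kovalev and Maldonado [16]. The path of quarter circles and the separation of scales in Section 4 come from [2, 14].

## 2. Preliminaries

We first recall three known results.

**Lemma 2.1** (see [4, 7]). *Let $h:H\to\mathbb R$ be convex with $L$-Lipschitz gradient, where $L\ge0$. Let $g$ be proper, convex and lower semicontinuous. Put $\Phi=h+g$ and $x^+=J^g_\theta(x-\theta\nabla h(x))$, where $\theta>0$. Then*
$$\|x^+-y\|^2\le\|x-y\|^2-(1-\theta L)\|x^+-x\|^2+2\theta\big(\Phi(y)-\Phi(x^+)\big),\qquad y\in H, \tag{2.1}$$
*and, if $\theta L<2$,*
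$$\|x^+-p\|^2\le\|x-p\|^2-\Big(1-\frac{\theta L}2\Big)\|x^+-x\|^2,\qquad p\in\operatorname{argmin}\Phi. \tag{2.2}$$

**Lemma 2.2** (Beck and Teboulle [7], Chambolle and Dossal [10]). *Let $\{x_n\}$ be given by (1.3), let $p$ minimize $\Phi=h+g$, and put $t_n=(n+s-1)/s$. Then*
$$2\theta t_n^2\big(\Phi(x_n)-\Phi(p)\big)+\|x_{n-1}+t_n(x_n-x_{n-1})-p\|^2\le\|x_0-p\|^2,\qquad n\ge1.$$
*If $s>2$, then $\sum n(\Phi(x_n)-\Phi(p))<\infty$ and $\sum n\|x_n-x_{n-1}\|^2<\infty$.*

Since $t_n\ge1$, the first assertion gives $\|x_n-p\|\le\|x_0-p\|$ by induction.

**Lemma 2.3** (Dvoretzky's theorem without symmetry; Larman and Mani [17], see also [12]). *Let $d\in\mathbb N$ and $\delta>0$. If $W$ is a real vector space of sufficiently large finite dimension and $B\subset W$ is a compact convex set with $0$ in its interior, then there is an injective linear map $S:\mathbb R^d\to W$ such that*
$$\{v:|v|\le1\}\subset S^{-1}(B)\subset\{v:|v|\le1+\delta\},$$
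*where $|\cdot|$ is the Euclidean norm.*

We now define our class of problems.

**Definition 2.4.** Let $D\ge1$. A convex function $f:V\to\mathbb R$ on a real vector space is *$D$-doubling* if
$$f(w+v)+f(w-v)-2f(w)\le D\Big[f(w)+f(w+v)-2f\Big(w+\frac v2\Big)\Big],\qquad w,v\in V. \tag{2.3}$$
A proper function $g:H\to(-\infty,+\infty]$ is *of type $(m,D)$* if there are a real vector space $Z$ and $D$-doubling functions $f_0,\dots,f_m$ on $H\times Z$ such that
$$g(x)=\inf\{f_0(x,z):\ z\in Z,\ f_i(x,z)\le0\ \text{ for }1\le i\le m\}. \tag{2.4}$$
It is *of finite type* if this holds for some $m$ and $D$. A set is of finite type if its indicator function is.

By a *polynomial of degree at most $d$* we mean a function whose restriction to every line is such a polynomial.

**Lemma 2.5.** *(a) Convex polynomials of degree at most $d$ are doubling, with a constant depending only on $d$.*

*(b) For $1<r<\infty$, the $r$-th power of a Hilbert norm or of an $L^r$ norm is doubling, with a constant depending only on $r$.*

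*(c) Finite sums and finite maxima of functions of finite type are of finite type, if they are proper. If $g\ge0$ is of finite type, then so is $y\mapsto\inf_x\{g(x)+\|y-x\|^2\}$.*

**Proof.** For fixed $D$, inequality (2.3) is preserved by nonnegative linear combinations, by integration and by composition with affine maps. If $t\mapsto f(w+tv)$ has a locally absolutely continuous derivative and second derivative $\rho\geq 0$, then (2.3) reads
$$\int_{-1}^1(1-|t|)\,|\rho(t)|\,dt\le D\int_0^1\min\{t,1-t\}\,|\rho(t)|\,dt. \tag{2.5}$$

(a) Both integrals are norms on the finite-dimensional space of polynomials $\rho$ of degree at most $d$. Hence they are equivalent.

(b) In a Hilbert space, if $v\ne0$, then $\|w+tv\|^r=c|t-\zeta|^r$ for some $c>0$ and $\zeta\in\mathbb C$. The second derivative lies between $\min\{1,r-1\}$ and $\max\{1,r-1\}$ times $cr|t-\zeta|^{r-2}$. For $\rho=|t-\zeta|^{r-2}$, both integrals in (2.5) are positive and continuous in $\zeta$, because $r-2>-1$. Their ratio tends to $4$ as $|\zeta|\to\infty$, so it is bounded. The case of $L^r$ follows by integrating the scalar case.

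(c) For a sum, use separate auxiliary variables and add the objectives. For a maximum, minimize a new real variable subject to the constraints that it dominates each objective. For the last assertion, regard $x$ as an auxiliary variable. $\square$

A closed affine subspace $U$ of any codimension costs only one constraint, namely $d(x,U)^2\le0$.

The next two lemmas are the main tools. In the first, it is essential that the numbers $\nu_i(j)$ do not depend on $\Psi$.

**Lemma 2.6.** *Let $g$ be of type $(m,D)$, let $p,x_1,\dots,x_N\in\operatorname{dom}g$, and let $\eta>0$. There are numbers $\nu_i(j)\ge0$, for $0\le i\le m$ and $1\le j\le N$, with the following property. If $\ell$ is affine, $\lambda\ge0$, and $\Psi=\ell+\lambda g$ is nonnegative on $\operatorname{dom}g$, then there are $\mu_0,\dots,\mu_m\ge0$ such that, for all $j$,*
$$\sum_{i=0}^m\mu_i\nu_i(j)-\Psi(p)-2(1+\lambda)\eta\ \le\ \Psi(x_j)\ \le\ D\sum_{i=0}^m\mu_i\nu_i(j)+2\Psi(p)+2(1+\lambda)\eta .$$

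**Proof.** Choose points $w_*=(p,z_*)$ and $w_j=(x_j,z_j)$ which are feasible in (2.4) and attain the respective infima to within $\eta$. For a convex function $f$ on $H\times Z$, put
$$E_jf=f(w_*)+f(w_j)-2f\Big(\frac{w_*+w_j}2\Big)\ge0.$$
Define
$$\nu_0(j)=E_jf_0,\qquad \nu_i(j)=E_jf_i-f_i(w_j)\quad(1\le i\le m).$$
These numbers are nonnegative.

Given $\Psi$, put $\widetilde\Psi(x,z)=\ell(x)+\lambda f_0(x,z)+\eta$. Then $\widetilde\Psi\ge\eta$ at every feasible point. Let $R$ be the convex hull of the points $w_j$ and $2w_*-w_j$. This is a finite-dimensional compact convex set, on which all the functions involved are continuous. By the minimax theorem [25],
$$\sup_{\mu\in\mathbb R^m_+}\min_R\Big(\widetilde\Psi+\sum_{i=1}^m\mu_if_i\Big)=\min_R\sup_{\mu\in\mathbb R^m_+}\Big(\widetilde\Psi+\sum_{i=1}^m\mu_if_i\Big)\ge\eta .$$
So there are $\mu_1,\dots,\mu_m\ge0$ such that $q=\widetilde\Psi+\sum_{i\ge1}\mu_if_i$ is nonnegative on $R$. Put $\mu_0=\lambda$.

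The function $q$ is $D$-doubling, and $E_jq=\sum_{i\ge0}\mu_iE_jf_i$. Since $q$ is nonnegative at $(w_*+w_j)/2$ and at $2w_*-w_j$, we have
$$E_jq-q(w_*)\le q(w_j)\le D\,E_jq+2q(w_*).$$
Add the nonnegative number $-\sum_{i\ge1}\mu_if_i(w_j)$ throughout. Using $q(w_*)\le\widetilde\Psi(w_*)$ and $D\ge1$, we obtain
$$\sum_{i=0}^m\mu_i\nu_i(j)-\widetilde\Psi(w_*)\le\widetilde\Psi(w_j)\le D\sum_{i=0}^m\mu_i\nu_i(j)+2\widetilde\Psi(w_*).$$
Finally, $\widetilde\Psi(w_j)-\Psi(x_j)$ and $\widetilde\Psi(w_*)-\Psi(p)$ lie in $[0,(1+\lambda)\eta]$. $\square$

**Lemma 2.7.** *For every integer $m\ge0$ and every $D\ge1$, there is a constant $\Lambda(m,D)\ge1$ with the following property. Let $x_0,\dots,x_N$ be points of a metric space, with mutual distances $d_{kj}$. Suppose that nonnegative numbers $\varepsilon_k,\mu_i(k),\nu_i(j)$ satisfy $d_{k,k+1}^2\le\varepsilon_k$ and*
$$\sum_{i=1}^m\mu_i(k)\nu_i(j)-\varepsilon_k\le d_{kj}^2-d_{k+1,j}^2\le D\sum_{i=1}^m\mu_i(k)\nu_i(j)+\varepsilon_k \tag{2.6}$$
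*for $0\le k<j\le N$. Then $d_{0N}^2\le\Lambda(m,D)\sum_{k<N}\varepsilon_k$.*

**Proof.** Write $\varepsilon(s,t)=\sum_{s\le k<t}\varepsilon_k$, and define $\mu_i(s,t)$ in the same way. Summing (2.6) gives, for $s<t\le j$,
$$\sum_i\mu_i(s,t)\nu_i(j)-\varepsilon(s,t)\le d_{sj}^2-d_{tj}^2\le D\sum_i\mu_i(s,t)\nu_i(j)+\varepsilon(s,t). \tag{2.7}$$
We use induction on $m$. Taking $s=0$ and $t=j=N$ shows that $\Lambda(0,D)=1$ works. Let $m\ge1$, and put $r=d_{0N}$ and $E=\varepsilon(0,N)$. We may assume that $r>0$ and $E\le r^2/400$.

**Step 1. Colouring a final segment.** Let $t$ be the least index such that $d_{jN}\le r/10$ for all $j\ge t$. Then $t\ge1$. Every step has length at most $r/20$, so
$$d_{tN}\ge r/20. \tag{2.8}$$
For $j\ge t$ we have $0.9r\le d_{0j}\le1.1r$ and $d_{tj}\le0.2r$. By (2.7),
$$\frac{r^2}{2D}\le\sum_i\mu_i(0,t)\nu_i(j)\le2r^2 .$$
Hence $\{t,\dots,N\}$ is the union of the $m$ sets
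$$Z_i=\{j\ge t:\ \mu_i(0,t)\nu_i(j)\ge r^2/(2Dm)\},$$
and
$$\nu_i(j)\le4Dm\,\nu_i(j')\qquad\text{for all }j,j'\in Z_i. \tag{2.9}$$

**Step 2. One colour.** For $j<j'$, put $\omega(j,j')=d_{jj'}^2+\varepsilon(j,j')$. The *cost* of an increasing sequence $j_0<\dots<j_b$ is $\sum_{a<b}\omega(j_a,j_{a+1})$. Call a set of indices *$A$-good* if, for every increasing sequence in it, $d_{j_0j_b}^2$ is at most $A$ times the cost.

Let $j_0<\dots<j_b$ lie in $Z_i$. The left inequality in (2.7), applied to the indices $j_a<j_{a+1}\le j_{a+1}$, gives
$$\mu_i(j_a,j_{a+1})\nu_i(j_{a+1})\le\omega(j_a,j_{a+1}).$$
By (2.9), it follows that
$$\mu_i(j_a,j_{a+1})\nu_i(j)\le4Dm\,\omega(j_a,j_{a+1})\qquad\text{for every }j\in Z_i.$$
So the $i$-th term in (2.7) can be absorbed into the error. The points $x_{j_0},\dots,x_{j_b}$ then satisfy the hypotheses of the lemma with $m-1$ terms and with errors $(1+4D^2m)\,\omega(j_a,j_{a+1})$. Thus $Z_i$ is $A_0$-good, where
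$$A_0=(1+4D^2m)\Lambda(m-1,D).$$

**Step 3. Unions.** We claim that if $Z$ is $A$-good and $Z'$ is $B$-good, with $A,B\ge1$, then $Z\cup Z'$ is $12AB$-good.

Take an increasing sequence in $Z\cup Z'$. Consider a stretch of consecutive terms whose interior terms all lie in $Z'$. Splitting off its first and last steps shows that the squared distance between its ends is at most $3B$ times its cost. This proves the claim if no term lies in $Z$.

Otherwise, cut the sequence at its first and last terms in $Z$. Let $c_1,c_2,c_3$ be the costs of the three parts. By the observation on stretches and the additivity of $\varepsilon$, the subsequence of terms in $Z$ has cost at most $(3B+1)c_2\le4Bc_2$. The squared distance between the ends of the whole sequence is therefore at most
$$3(3Bc_1+4ABc_2+3Bc_3)\le12AB(c_1+c_2+c_3).$$
This proves the claim.

It follows that $\{t,\dots,N\}$ is $(12A_0)^m$-good. The sequence $t,t+1,\dots,N$ has cost at most $2E$. By (2.8), the lemma holds with $\Lambda(m,D)=800(12A_0)^m$. $\square$

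## 3. Strong convergence theorems

Our main result concerns sequences which are quasi-Fejér monotone with respect to approximate minimizers.

**Theorem 3.1.** *Let $g$ be of type $(m,D)$, with $\min g=g(p)=0$. Let $x_0\in H$, let $x_n\in\operatorname{dom}g$ for $n\ge1$, and let $\lambda_n,\varepsilon_n\ge0$. Assume that, for every $n\ge0$,*

*(i) $\|x_{n+1}-y\|^2\le\|x_n-y\|^2+\lambda_ng(y)+\varepsilon_n$ for all $y\in\operatorname{dom}g$;*

*(ii) $\|x_{n+1}-x_n\|^2\le\varepsilon_n$ and $\lambda_ng(x_{n+1})\le\varepsilon_n$.*

*Then, with $C_0=3+3\Lambda(m+1,D)$,*
$$\|x_N-x_n\|^2\le C_0\Big(\|x_n-p\|^2-\|x_N-p\|^2+2\sum_{k=n}^{N-1}\varepsilon_k\Big),\qquad n\le N. \tag{3.1}$$
*In particular, $\{x_n\}$ converges strongly if $\sum\varepsilon_n<\infty$.*

**Proof.** We may take $n=0$ and $N\ge1$. Put
$$\delta_k=\|x_k-p\|^2-\|x_{k+1}-p\|^2+2\varepsilon_k .$$
By (i) with $y=p$, we have $\delta_k\ge\varepsilon_k$. As before, $\delta(s,t)$, $\varepsilon(s,t)$ and $\lambda(s,t)$ denote sums over $s\le k<t$.

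Call $j\in\{1,\dots,N\}$ a *record* if $g(x_j)\le g(x_k)$ for all $1\le k\le j$. Let $1=j_0<\dots<j_b$ be the records.

Suppose that $s$ is a record, $s\le t\le N$, and $(s,t]$ contains no record. For $s\le k<t$ we then have $g(x_s)\le g(x_{k+1})$, and hence $\lambda_kg(x_s)\le\varepsilon_k$. Summing (i) with $y=x_s$ gives
$$\|x_t-x_s\|^2\le2\varepsilon(s,t). \tag{3.2}$$
Adding one more step and using the Cauchy–Schwarz inequality, we get
$$\|x_{j_{a+1}}-x_{j_a}\|^2\le3\varepsilon(j_a,j_{a+1}),\qquad a<b. \tag{3.3}$$

Fix $\eta>0$. Let $\nu_i(j)$ be given by Lemma 2.6 for $p$ and the points $x_{j_0},\dots,x_{j_b}$. For consecutive records $s=j_a$ and $t=j_{a+1}$, define
$$\Psi_a(y)=\|x_s-y\|^2-\|x_t-y\|^2+\varepsilon(s,t)+\lambda(s,t)g(y).$$
This is an affine function plus $\lambda(s,t)g$. By (i), it is nonnegative on $\operatorname{dom}g$. Also $\Psi_a(p)\le\delta(s,t)$.

If $j\ge t$ is a record, then (ii) gives $\lambda(s,t)g(x_j)\le\varepsilon(s,t)$. Consequently,
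$$\Psi_a(x_j)-2\delta(s,t)\le\|x_s-x_j\|^2-\|x_t-x_j\|^2\le\Psi_a(x_j).$$
Put $\varepsilon'_a=3\delta(s,t)+2(1+\lambda(s,t))\eta$. Lemma 2.6 provides $\mu_i(a)\ge0$ such that, for all records $j\ge t$,
$$\sum_{i=0}^m\mu_i(a)\nu_i(j)-\varepsilon_a'\le\|x_s-x_j\|^2-\|x_t-x_j\|^2\le D\sum_{i=0}^m\mu_i(a)\nu_i(j)+\varepsilon'_a .$$
Together with (3.3), this shows that Lemma 2.7 applies to $x_{j_0},\dots,x_{j_b}$, with $m+1$ terms. Letting $\eta\to0$ in its conclusion, we obtain
$$\|x_{j_b}-x_1\|^2\le3\Lambda(m+1,D)\,\delta(1,j_b).$$
Moreover, $\|x_1-x_0\|^2\le\delta_0$, and $\|x_N-x_{j_b}\|^2\le2\delta(j_b,N)$ by (3.2). The triangle and Cauchy–Schwarz inequalities now give $\|x_N-x_0\|^2\le C_0\,\delta(0,N)$. This is (3.1).

If $\sum\varepsilon_k<\infty$, then the series $\sum\delta_k$ has nonnegative terms and bounded partial sums. Hence $\{x_n\}$ is a Cauchy sequence. $\square$

We apply this first to the PPA.

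**Theorem 3.2.** *Let $g$ be lower semicontinuous and of type $(m,D)$, and suppose that it has a minimizer. For every $x_0\in H$ and all $\lambda_n>0$, the sequence (1.1) satisfies (1.5) with $C=3C_0$ and converges strongly. If $\sum\lambda_n=\infty$, its limit minimizes $g$.*

**Proof.** Normalize $\min g=g(p)=0$, and put
$$\varepsilon_n=\|x_{n+1}-x_n\|^2+2\lambda_ng(x_{n+1}).$$
By (2.1) with $h=0$, the hypotheses of Theorem 3.1 hold with $2\lambda_n$ in place of $\lambda_n$. The same inequality gives $\varepsilon_n\le\|x_n-p\|^2-\|x_{n+1}-p\|^2$. This proves (1.5) and strong convergence. If $\sum\lambda_n=\infty$, then $\liminf g(x_n)=0$, and lower semicontinuity finishes the proof. $\square$

**Theorem 3.3.** *Let $h$ and $g$ be as in Lemma 2.1. Assume that $\Phi=h+g$ is of finite type and has a minimizer. If $s>2$, $\theta>0$ and $\theta L\le1$, then the sequence (1.3) converges strongly to a minimizer of $\Phi$.*

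**Proof.** Normalize $\min\Phi=0$, and put $\sigma_n=(n-1)/(n+s)$. For $y\in\operatorname{dom}\Phi$, let
$$D_n=\|x_{n+1}-y\|^2-\|x_n-y\|^2 .$$
By (2.1), $\|x_{n+1}-y\|^2\le\|y_n-y\|^2+2\theta\Phi(y)$. For $n\ge1$ we also have
$$\|y_n-y\|^2=\|x_n-y\|^2+\sigma_nD_{n-1}+\sigma_n(1+\sigma_n)\|x_n-x_{n-1}\|^2 .$$
Therefore
$$D_n\le\sigma_nD_{n-1}+2\theta\Phi(y)+2\|x_n-x_{n-1}\|^2 .$$
Put $\pi_{kn}=\sigma_{k+1}\cdots\sigma_n\le1$, with $\pi_{nn}=1$. Since $\sigma_1=0$, iteration yields
$$D_n\le2\theta n\,\Phi(y)+2\sum_{k=1}^n\pi_{kn}\|x_k-x_{k-1}\|^2 .$$
Thus $\{x_n\}_{n\ge1}$ satisfies the hypotheses of Theorem 3.1 for $\Phi$, with $\lambda_n=2\theta n$ and
$$\varepsilon_n=2\sum_{k=1}^n\pi_{kn}\|x_k-x_{k-1}\|^2+\|x_{n+1}-x_n\|^2+2\theta n\,\Phi(x_{n+1}).$$
Iterating the identity $t_{k+1}=1+\sigma_{k+1}t_{k+2}$ gives $\sum_{n\ge k}\pi_{kn}\le t_{k+1}=(k+s)/s$. Hence $\sum\varepsilon_n<\infty$ by Lemma 2.2, and $\{x_n\}$ converges strongly. Its limit is a minimizer because $\Phi(x_n)\to0$. $\square$

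We next consider several problems with a common solution. No assumption is made on the relative position of their solution sets.

**Theorem 3.4.** *Let $\Phi_1,\dots,\Phi_r$ be lower semicontinuous functions of finite type with a common minimizer. Let $a\in(0,1)$. Let $\{i_n\}\subset\{1,\dots,r\}$ be such that, for some $M$, any $M$ consecutive terms contain every index. Suppose that each step of the sequence $\{x_n\}$ has one of the following forms, with $i=i_n$.*

*(A) $\Phi_i=h_i+g_i$ as in Lemma 2.1, with Lipschitz constant $L_i$, and*
$$x_{n+1}=J^{g_i}_{\theta_n}\big(x_n-\theta_n\nabla h_i(x_n)\big),\qquad a\le\theta_n\le1/a,\qquad\theta_nL_i\le2-2a .$$

*(B) $\Phi_i=\iota_F$ and*
$$x_{n+1}=T_n\big(\beta_nx_n+(1-\beta_n)T_nx_n\big),\qquad\beta_n(1-\beta_n)\ge a .$$
*Here $T_n$ is a quasi-nonexpansive self-mapping of a convex set containing $x_n$, with $F\subset Fix(T_n)$ and $\|x_n-T_nx_n\|\ge a\,d(x_n,F)$.*

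*Then $\{x_n\}$ converges strongly to a common minimizer.*

**Proof.** Let $p$ be a common minimizer, and normalize $\Phi_i(p)=0$. Put
$$G_i(y)=\inf_z\{\Phi_i(z)+\|y-z\|^2\},\qquad G=\sum_iG_i,\qquad\Delta_n=\|x_n-p\|^2-\|x_{n+1}-p\|^2 .$$
By Lemma 2.5, $G$ is of finite type. It vanishes exactly at the common minimizers. Each $\sqrt{G_i}$ is $1$-Lipschitz, being an infimum of $1$-Lipschitz functions.

We claim that there is $c\ge1$, depending only on $a$, such that, with $i=i_n$,
$$\|x_{n+1}-x_n\|^2+G_i(x_n)\le c\Delta_n, \tag{3.4}$$
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2+c\,\Phi_i(z)+c\Delta_n,\qquad z\in H. \tag{3.5}$$

**Case (A).** By (2.2), $\Delta_n\ge a\|x_{n+1}-x_n\|^2$. Then (2.1) gives (3.5). With $y=p$, it also gives $2a\Phi_i(x_{n+1})\le(1+1/a)\Delta_n$. Since $G_i(x_n)\le\Phi_i(x_{n+1})+\|x_{n+1}-x_n\|^2$, we obtain (3.4).

**Case (B).** For $z\in F$ we have $\|x_{n+1}-z\|\le\|x_n-z\|$. This gives (3.5), and also $\|x_{n+1}-x_n\|\le2d(x_n,F)$. Moreover,
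$$\Delta_n\ge\beta_n(1-\beta_n)\|x_n-T_nx_n\|^2\ge a^3d(x_n,F)^2=a^3G_i(x_n),$$
and (3.4) follows.

By (3.4), $\Delta_n\ge0$, so $\sum\Delta_n<\infty$. Given $n$ and $i$, choose $k\in[n,n+M)$ with $i_k=i$. Then
$$\sqrt{G_i(x_n)}\le\|x_n-x_k\|+\sqrt{G_i(x_k)}\le\sum_{l=n}^{n+M-1}\sqrt{c\Delta_l}.$$
Hence $\sum G(x_n)<\infty$.

For $y\in H$ and $z\in\operatorname{dom}\Phi_{i_n}$, inequalities (3.4) and (3.5) give
$$\begin{aligned}\|x_{n+1}-y\|^2-\|x_n-y\|^2&=\|x_{n+1}-z\|^2-\|x_n-z\|^2+2\langle x_{n+1}-x_n,z-y\rangle\\&\le c\,\Phi_{i_n}(z)+\|z-y\|^2+2c\Delta_n .\end{aligned}$$
The infimum of the right side over $z$ is at most $cG(y)+2c\Delta_n$. Thus Theorem 3.1 applies to $G$, with $\lambda_n=c$ and the summable errors $\varepsilon_n=2c\Delta_n+cG(x_{n+1})$. The sequence converges strongly, and $G$ vanishes at its limit by continuity. $\square$

In particular, the viscosity term can be deleted from (1.4) in the following situation.

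**Corollary 3.5.** *In (1.4), let $A=\nabla h$, where $h:H\to\mathbb R$ is convex and $\nabla h$ is $\alpha$-inverse strongly monotone on $H$. Let the quasi-nonexpansive mappings $T_n$ have the same fixed point set $F$, and suppose that, for some $\kappa$,*
$$d(x,F)\le\kappa\|x-T_nx\|\qquad\text{for all }x\in K\text{ and all }n.$$
*Assume that $g$, $h+\iota_K$ and $F$ are of finite type and that $\Gamma\ne\emptyset$. Let $\{\lambda_n\}$, $\{\theta_n\}$ and $\{\beta_n\}$ lie in compact subsets of $(0,\infty)$, $(0,2\alpha)$ and $(0,1)$, respectively. Then, for every $x_0\in K$, the sequence (1.4) with $\alpha_n=0$ converges strongly to a point of $\Gamma$.*

**Proof.** The set $F$ is closed and convex, $\nabla h$ is $1/\alpha$-Lipschitz, and $VI(A,K)=\operatorname{argmin}(h+\iota_K)$. Apply Theorem 3.4 to the sequence $x_0,u_0,z_0,x_1,u_1,z_1,\dots$, with $\Phi_1=g$, $\Phi_2=h+\iota_K$ and $\Phi_3=\iota_F$. $\square$

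## 4. Failure of strong convergence over cones

A closed convex cone $\mathcal C$ in a real Hilbert space $H_0$ is *normal* if there is $\gamma\geq 1$ such that $\|x\|\le\gamma\|y\|$ whenever $x\in\mathcal C$ and $y-x\in\mathcal C$. Such a cone contains no line. Its dual cone is
$$\mathcal C^*=\{a:\langle a,x\rangle\ge0\ \text{ for all }x\in\mathcal C\}.$$
Every self-dual cone is normal, with $\gamma=1$. An example is the second-order cone $\{(v,\tau)\in\ell_2\times\mathbb R:\|v\|\le\tau\}$.

**Theorem 4.1.** *Let $\mathcal C\subset H_0$ be a closed normal cone whose linear span is infinite-dimensional. Put $H=\ell_2\times H_0$ and $K=\ell_2\times\mathcal C$. There is a compact self-adjoint operator $Q$ on $H$, with $0\le Q\le I$, for which the following holds.*

*Put $h(x)=\frac12\langle Qx,x\rangle$, so that $0\in VI(Q,K)=\operatorname{argmin}(h+\iota_K)$. Given $a\in(0,1]$ and $s\ge2$, there is $x_0\in K$ such that none of the following sequences has a strongly convergent subsequence:*

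*(a) the sequence (1.1) for $g=h+\iota_K$, with $a\le\lambda_n\le1/a$;*

*(b) the sequence (1.2) for $A=Q$, with $a\le\theta_n\le1$;*

*(c) the sequence (1.3) for $h$ and $g=\iota_K$, with $a\le\theta\le1$.*

*Their Cesàro means do not converge strongly either.*

Let $\{e_l\}_{l\ge0}$ be the standard basis of $\ell_2$, and put $I_l=\{k:2^l\le k<2^{l+1}\}$. For $k\in I_l$, define $\vartheta_k=\pi/2^{l+1}$, $\varphi_k=(k-2^l)\vartheta_k\in[0,\pi/2)$, and
$$u_k=\cos\varphi_k\,e_l+\sin\varphi_k\,e_{l+1},\qquad v_k=-\sin\varphi_k\,e_l+\cos\varphi_k\,e_{l+1}.$$
Then $u_k\rightharpoonup0$, $\sum\vartheta_k^2<\infty$, and
$$u_{k+1}=\cos\vartheta_k\,u_k+\sin\vartheta_k\,v_k. \tag{4.1}$$
For $k\in I_l$ and $j\ge k$,
$$\langle v_k,u_j\rangle=\begin{cases}\cos\varphi_k\cos\varphi_j\,(\tan\varphi_j-\tan\varphi_k),&j\in I_l,\\ \cos\varphi_k\cos\varphi_j,&j\in I_{l+1},\\0,&\text{otherwise.}\end{cases} \tag{4.2}$$
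We first show that this triangular array can be reproduced approximately inside $\mathcal C$.

**Lemma 4.2.** *Under the hypotheses of Theorem 4.1, there are $a_k\in\mathcal C^*$ and $b_j\in\mathcal C$ such that $\|b_j\|\le4^{-j}$ and*
$$|\langle a_k,b_j\rangle-\langle v_k,u_j\rangle|\le4^{-j},\qquad1\le k\le j.$$

**Proof.** Choose linearly independent unit vectors $c_1,c_2,\dots\in\mathcal C$, and put $b_*=\sum2^{-i}c_i$. Then $\|b_*\|\le1$ and $b_*\pm2^{-i}c_i\in\mathcal C$. In particular, $b_*\ne0$.

**Step 1.** Let $m_k$, $k\in I$, be finitely many unit vectors in $\mathbb R^d$. Let $\mathcal N\subset H_0$ be finite, and let $\delta>0$. We show that there are $\tilde a_k\in\mathcal C^*$ and $\tilde b_k\in\mathcal C$ such that, for $k,j\in I$,
$$\begin{gathered}\tilde b_j-b_*\in\mathcal N^\perp,\qquad\|\tilde b_j\|\le2\gamma,\\ |\langle\tilde a_k,b_*\rangle-1|\le\delta,\qquad\big|\langle\tilde a_k,\tilde b_j\rangle-(1-\langle m_k,m_j\rangle)\big|\le3\delta .\end{gathered} \tag{4.3}$$

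Let $E=\operatorname{span}\{b_*,c_1,\dots,c_M\}$. The cone $\mathcal C\cap E$ is closed, contains no line, and has $b_*$ in its interior relative to $E$. Choose a linear functional $\psi$ on $E$ which is positive on $(\mathcal C\cap E)\setminus\{0\}$. Put
$$W=\ker\psi\cap\mathcal N^\perp,\qquad B=\{w\in W:b_*+w\in\mathcal C\}.$$
Then $B$ is a compact convex neighbourhood of $0$ in $W$, and $\dim W\ge M-1-|\mathcal N|$. For $M$ large, Lemma 2.3 gives an injective linear map $S:\mathbb R^d\to W$ such that
$$|v|\le1\ \Longrightarrow\ b_*+Sv\in\mathcal C,\qquad\quad\tau b_*+Sv\in\mathcal C\ \Longrightarrow\ |v|\le(1+\delta)\tau .$$
For the second implication, applying $\psi$ shows that $\tau\ge0$, and that $\tau=0$ forces $v=0$.

Put $\tilde b_j=b_*+Sm_j$. Both $\tilde b_j$ and $2b_*-\tilde b_j$ lie in $\mathcal C$, so $\|\tilde b_j\|\le2\gamma$.

The convex cone $\{(S^*a,\langle a,b_*\rangle):a\in\mathcal C^*\}\subset\mathbb R^d\times\mathbb R$ has dual cone $\{(v,\tau):\tau b_*+Sv\in\mathcal C\}$. By the bipolar theorem, its closure contains $(-m_k/(1+\delta),1)$. So there is $\tilde a_k\in\mathcal C^*$ with $|\langle\tilde a_k,b_*\rangle-1|\le\delta$ and $|S^*\tilde a_k+m_k|\le2\delta$. This proves (4.3).

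**Step 2.** Put $\eta_l=4^{-2^{l+2}}$, so that $\eta_l\le4^{-j}$ for $j\in I_l\cup I_{l+1}$. Put $\rho_0=\eta_0/(2\gamma)$. Suppose that $\rho_l>0$ and the vectors $a_k,b_k$ with $k<2^l$ have been chosen. Take $R\ge1$ so large that $\rho_{l+1}=\rho_l/R$ satisfies
$$2\gamma\rho_{l+1}\le\eta_l,\qquad\rho_{l+1}\|a_k\|\le\eta_l\quad(k<2^l), \tag{4.4}$$
and so large that
$$|R(1-e^{-t/R})-t|\le\eta_l/2\qquad\text{for }0\le t\le\max_{k\in I_l}\tan\varphi_k. \tag{4.5}$$
The kernel $e^{-|t-t'|/R}$ is positive definite. Hence there are unit vectors $m_k$, $k\in I_l$, with
$$\langle m_k,m_j\rangle=\exp\big(-|\tan\varphi_j-\tan\varphi_k|/R\big).$$
Apply Step 1 with $\mathcal N=\{a_k:k<2^l\}$ and $\delta=\eta_l/(6R)$, and set
$$a_k=\frac{\cos\varphi_k}{\rho_{l+1}}\,\tilde a_k,\qquad b_k=\rho_l\cos\varphi_k\,\tilde b_k,\qquad k\in I_l .$$
This completes the recursion. By (4.3), (4.4) and the choice of $\rho_0$, we have $\|b_j\|\le4^{-j}$.

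It remains to compare with (4.2). Let $k\in I_l$ and $j\in I_{l'}$, with $k\le j$.

If $l'=l$, then $\langle a_k,b_j\rangle=R\cos\varphi_k\cos\varphi_j\langle\tilde a_k,\tilde b_j\rangle$. By (4.3) and (4.5), this is within $\eta_l\le 4^{-j}$ of $\langle v_k,u_j\rangle$.

If $l'>l$, then $a_k$ is orthogonal to $\tilde b_j-b_*$, so
$$\langle a_k,b_j\rangle=\rho_{l'}\cos\varphi_j\,\langle a_k,b_*\rangle .$$
For $l'=l+1$, this is within $\eta_l\le4^{-j}$ of $\cos\varphi_k\cos\varphi_j$. For $l'\ge l+2$, its absolute value is at most $\eta_{l'-1}\le4^{-j}$, by (4.4) at stage $l'-1$. $\square$

**Proof of Theorem 4.1.** Identify $H$ with $\ell_2\times\ell_2\times H_0$ and $K$ with $\ell_2\times\ell_2\times\mathcal C$.

**Step 1. Test vectors.** For $1\le k\le j$, put $r_{kj}=\langle a_k,b_j\rangle-\langle v_k,u_j\rangle$. Define
$$\xi_j=(u_j,\ 2^{-j}e_j,\ b_j)\in K,\qquad w_k=\Big(v_k,\ \sum_{j\ge k}2^jr_{kj}e_j,\ -a_k\Big).$$
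Then $1\le\|\xi_j\|\le2$, $\xi_j\rightharpoonup0$, and
$$\langle w_k,\xi_j\rangle=0\qquad\text{for }j\ge k. \tag{4.6}$$
The middle component of $w_k$ has norm at most $2^{1-k}$, and $a_k\in\mathcal C^*$. Therefore
$$\langle(v_k,0,0),x\rangle\ge-|\langle w_k,x\rangle|-2^{1-k}\|x\|,\qquad x\in K.$$
By (4.1), the vector $\xi_{k+1}-\xi_k$ differs from $\sin\vartheta_k\,(v_k,0,0)$ by at most $\vartheta_k^2/2+3\cdot2^{-k}$ in norm. With the summable sequence $\epsilon_k=\vartheta_k^2/2+5\cdot2^{-k}$, we obtain
$$\langle\xi_{k+1}-\xi_k,x\rangle\ge-|\langle w_k,x\rangle|-\epsilon_k\|x\|,\qquad x\in K. \tag{4.7}$$

**Step 2. The operator.** Put $N_0=1$. Choose recursively numbers $q_k>0$ and integers $N_k$ such that
$$q_k\|w_k\|^2=4^{-k}N_{k-1}^{-2},\qquad N_k>kN_{k-1},\qquad q_kN_k\ge4^k .$$
Define $Qx=\sum_{k\ge1}q_k\langle w_k,x\rangle w_k$. Then $Q$ is compact and self-adjoint, and $0\le Q\le I$. By (4.6),
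$$\|Q\xi_k\|\le2\sum_{i>k}4^{-i}N_{i-1}^{-2}\le4^{-k}N_k^{-2}. \tag{4.8}$$

**Step 3. Properties shared by the algorithms.** Let $x_0\in K$ with $\|x_0\|\le2$. Each of the sequences (a), (b), (c) lies in $K$. We claim that there is a constant $R$, depending only on $a$ and $s$, such that for all $n\ge0$ and $y\in K$,
$$\|x_n\|\le R,\qquad n\langle Qx_n,x_n\rangle\le R^2,\qquad\langle x_{n+1}-x_n,y\rangle\ge-R(n+1)\|Qy\|. \tag{4.9}$$

In cases (a) and (b), inequality (2.1) with $y=x_n$ shows that $h(x_n)$ is nonincreasing. With $y=0$, it then gives $\|x_n\|\le2$ and $2an\,h(x_n)\le4$. In case (c), the first two bounds in (4.9) follow from Lemma 2.2, and $\|y_n\|\le6$.

Since $K$ is a convex cone, all its normal cones lie in $-K^*$. So, in the three cases respectively,
$$x_{n+1}-x_n+\lambda_nQx_{n+1}\in K^*,\qquad x_{n+1}-x_n+\theta_nQx_n\in K^*,\qquad x_{n+1}-y_n+\theta Qy_n\in K^* .$$
This gives the third bound at once in cases (a) and (b). In case (c), it gives $\langle x_1-x_0,y\rangle\ge-6\|Qy\|$ and
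$$\langle x_{n+1}-x_n,y\rangle\ge\frac{n-1}{n+s}\langle x_n-x_{n-1},y\rangle-6\|Qy\|,\qquad n\ge1.$$
The third bound then follows by induction.

**Step 4. Failure of strong convergence.** Choose $k_0$ such that
$$R\sum_{k\ge k_0}(4^{-k}+2^{-k}+\epsilon_k)\le\frac12,$$
and put $x_0=\xi_{k_0}$. Let $\{x_n\}\subset K$ be any sequence which starts at $x_0$ and satisfies (4.9). By (4.8),
$$\langle x_{n'},\xi_k\rangle\ge\langle x_n,\xi_k\rangle-R4^{-k},\qquad0\le n\le n'\le N_k. \tag{4.10}$$
Also
$$q_k\langle w_k,x_{N_k}\rangle^2\le\langle Qx_{N_k},x_{N_k}\rangle\le R^2/N_k,$$
so $|\langle w_k,x_{N_k}\rangle|\le R2^{-k}$. By (4.7),
$$\langle x_{N_k},\xi_{k+1}\rangle\ge\langle x_{N_k},\xi_k\rangle-R(2^{-k}+\epsilon_k). \tag{4.11}$$
Start from $\langle x_0,\xi_{k_0}\rangle\ge1$, and apply (4.10) and (4.11) alternately. This yields
$$\langle x_n,\xi_k\rangle\ge\frac12\qquad\text{whenever }k>k_0\text{ and }N_{k-1}\le n\le N_k .$$
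Since $\{\xi_k\}$ is bounded and weakly null, no subsequence of $\{x_n\}$ converges strongly.

Finally, let $\bar x_n$ be the mean of $x_0,\dots,x_n$. Since $N_{k-1}/N_k\to0$, we have $\liminf_k\langle\bar x_{N_k},\xi_k\rangle\ge1/2$. Hence $\{\bar x_n\}$ does not converge strongly. $\square$

**Remark 4.3.** The operator $Q$ is $1$-inverse strongly monotone. With $g=\iota_K$, $A=Q$, $T_n=I$ and $\alpha_n=0$, scheme (1.4) reduces to (1.2). So the finite type assumption cannot be omitted from Corollary 3.5, even when $A$ is linear and $K$ is given by one second-order cone constraint.

## 5. Application

We apply the two main results first to the convex feasibility problem.

**Theorem 5.1.** *(a) Let $K_1,\dots,K_r\subset H$ have nonempty intersection, and suppose that each is defined by finitely many inequalities $f(x)\le0$, with $f$ a continuous convex polynomial. Then, for every $x\in H$, the sequence $(P_{K_r}\cdots P_{K_1})^nx$ converges strongly to a point of the intersection. This applies in particular to sets $K_i=\{x:\|M_ix-b_i\|\le\delta_i\}$, with arbitrary bounded operators $M_i$ into Hilbert spaces.*

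*(b) Let $K\subset H$ be as in Theorem 4.1, for instance with $\mathcal C$ the second-order cone. There is a closed subspace $U\subset H\times H$ such that the alternating projections between $U$ and $K\times\{0\}$ fail to converge strongly from some starting point.*

**Proof.** (a) Use Lemma 2.5, and apply Theorem 3.4 with $\Phi_i=\iota_{K_i}$ and $h_i=0$.

(b) Let $U$ be the graph of $Q^{1/2}$, and put $Q'=Q(I+Q)^{-1}$. Then
$$P_{K\times\{0\}}P_U(x,0)=\big(P_K(I+Q)^{-1}x,\ 0\big)=\big(P_K(x-Q'x),\ 0\big).$$
So the first components follow (1.2) with $A=Q'$ and $\theta_n=1$. We have $Q/2\le Q'\le I$ and $\|Q'y\|\le\|Qy\|$. Hence Step 3 of the preceding proof, applied to $Q'$, gives (4.9) for $Q$ with an absolute constant. Step 4 then applies. $\square$

The change of behaviour can be seen within a single family of constraints.

**Theorem 5.2.** *For $1\le r<\infty$, let*
$$K_r=\{(u,v,\tau)\in\ell_2\times\ell_2\times\mathbb R:\ \|v\|^r\le\tau\}.$$
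*Fix one of the methods (1.1), (1.2), or (1.3) with $s>2$, and apply it with unit step sizes to the minimization of $\frac12\langle Qx,x\rangle$ over $K_r$. The method converges strongly for every self-adjoint $Q$ with $0\le Q\le I$ and every $x_0\in K_r$ if and only if $r>1$.*

**Proof.** The point $0$ is always a minimizer. If $r>1$, the problem is of finite type by Lemma 2.5, and Theorems 3.2, 3.4 and 3.3 apply to the three methods, respectively. If $r=1$, apply Theorem 4.1 to the second-order cone. $\square$

## 6. Conclusion

Rockafellar's strong convergence question has an affirmative answer for every solvable convex polynomial program with finitely many constraints and continuous data, and more generally for lower semicontinuous functions of finite type with a minimizer. One estimate covers the proximal point algorithm, FISTA with $s>2$, and the splitting schemes of Theorem 3.4. The answer is negative for quadratic functions on the cylinder over any infinite-dimensional closed normal cone. For these problems, modifications such as the viscosity term in (1.4) remain necessary.

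Our constant in (1.5) grows very rapidly with the number of constraints, and we have not determined its true order. We have also not decided whether Theorem 3.3 holds at the critical value $s=2$.
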